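# Finite-State Encoders That Are Lossless Only on the Codebook: A 1/(log q · log log q) Law for Lossy Compression of Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

In Merhav's model of lossy compression of individual sequences, a reproduction encoder with block length $k$ and arbitrarily large memory feeds a $q$-state encoder. The latter must be information lossless on the reproductions it can receive, and the decoder is unrestricted. We show that under this definition $q$ need not grow with $k$. One fixed $q$-state machine imitates every block code of length $k\ge(\log q)^4$ over $\beta$ letters, with excess rate vanishing in $q$, once a fraction $(1+o(1))\log\beta/(\log q\log\log q)$ of the reproduction symbols is altered. The constant $\log\beta$ is exact: for long blocks, any smaller constant costs a rate bounded away from zero on some sequences.

It follows that, at every distortion level above the minimum, the optimal compression ratio is asymptotically that of the best block code whenever $q\to\infty$ and $\log q=o(k)$. For binary Hamming distortion $0<D<1/2$ and long blocks, the worst-case redundancy is $\Theta(1/(\log q\log\log q))$. The two lower bounds previously given for this model hold if losslessness is demanded on all strings, but fail under the definition as stated.

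## 1. Introduction

We consider rate-distortion coding of an individual sequence by a cascade of two machines. A finite-state reproduction encoder (FSRE) replaces each source block of length $k$ by a reproduction within distortion $kD$. A finite-state lossless encoder (FSLE) with $q$ states then turns the reproduction into bits. Our subject is how much the value of $q$ matters. We begin with some background.

Ziv and Lempel [2] showed that no information lossless finite-state encoder does essentially better than their incremental parsing algorithm. Ziv [4] developed a lossy theory in which the decoder is also a finite-state machine. The cascade above is due to Merhav [1], who leaves the decoder unrestricted and lets the FSRE have any number of states.

Two lower bounds are derived in [1] for small $q$. They are based on the smallest Lempel–Ziv (LZ) complexity and the smallest empirical block entropy within the distortion ball $\mathcal B(x^k,D)$. It is also shown there that $q=\beta^k$ states, $\beta$ being the size of the reproduction alphabet, attain the code length $-\log U[\mathcal B(x^k,D)]$ of [3], where $U(\hat x^k)\propto2^{-LZ(\hat x^k)}$. The conclusion drawn is that the relation between $q$ and $k$ is important, because an FSLE with a long memory can exploit the sparseness of the codebook.

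The definition in [1] asks the FSLE to be lossless only on strings that the FSRE can produce, which is all that decoding needs. The proofs of its lower bounds, however, quote results of [2] that assume losslessness on all strings. The later Kraft inequalities of [5], including their lossy version, also assume the stronger property.

In this work we solve the model as it is defined, and find that a sparse codebook can be exploited with very little memory. Put

$$\Delta_q=\frac1{\log q\cdot\log\log q}.$$

We construct one $q$-state FSLE that reproduces the code lengths of every sufficiently long block code, up to a vanishing rate, provided that the FSRE may alter a fraction $(\log\beta+o(1))\Delta_q$ of the symbols. At any distortion level above the minimum, the $\beta^k$ states of [1] can therefore be replaced by a number that depends on the tolerated excess rate but not on $k$. We then prove a matching lower bound, including the constant. The reason for the law is that the FSLE needs no knowledge of the codewords, but must be told when to produce output. This takes one bit of advice per $\log_\beta q$ symbols, and one altered symbol carries about $\log\log q$ bits.

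Several ingredients come from earlier work.

- That an encoder can hash without knowing the decoder's list of candidates is the principle of Muchnik's theorem [6], of the universal compressors of Bauwens and Zimand [7], and of [8]. These are the closest results to our direct part, but their encoders have access to the whole block.
- Our hash families are standard extractors and lossless condensers. Pairing the two, so that entropy not yet extracted stays in a buffer, is due to Raz and Reingold [9]; see also [10].
- We convey advice by Crandall's matrix embedding, as used in [11].
- Our output schedule follows the Kolmogorov–Tikhomirov covering of Lipschitz functions [12].

To our knowledge, the zero-error scheme with memory independent of the block length, and its converse, are new.

The paper is organized as follows. Section 2 defines the model. Section 3 contains the coding theorem and Section 4 the lower bounds. Section 5 summarizes.

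## 2. Notation, Definitions and Objectives

Logarithms are to base 2, $h_2$ is the binary entropy function, and $|o|$ is the length of a string $o$. The source alphabet $\mathcal X$ is finite, and the reproduction alphabet is $\hat{\mathcal X}=\{0,\dots,\beta-1\}$, $\beta\ge2$. The distortion function $d:\mathcal X\times\hat{\mathcal X}\to[0,d_{\max}]$ is extended additively to blocks, and $D_{\min}=\max_x\min_{\hat x}d(x,\hat x)$.

Started in state $s$ and fed with $x^n$, the FSRE produces a string $u(s,x^n)$ over $\hat{\mathcal X}$. It may output a string of any length at each step. In response to each successive source block of length $k$, it must output exactly $k$ symbols, with distortion at most $kD$. In particular, it may store a block and release the reproduction at its end, as in [1, Example 1].

Started in state $z$ and fed with a string $w$, the FSLE outputs a possibly empty binary string at each step. The concatenation of these is $f(z,w)$, and the final state is $g(z,w)$. Following [1], we require:

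**(IL)** For all states $z,s$ and every source string $x^n$, the triple $\big(z,\,f(z,u(s,x^n)),\,g(z,u(s,x^n))\big)$ determines $u(s,x^n)$.

Let $\mathcal E(q,k,D)$ be the class of such cascades with at most $q$ FSLE states. For $n$ divisible by $k$, let $\rho(x^n;\mathcal E(q,k,D))$ be the least number of output bits per source symbol attained on $x^n$ in this class.

**Remark 1.** The condition of [2] is that $(z,f(z,w),g(z,w))$ determine $w$ for *every* string $w$. It implies (IL), so our lower bounds hold under both conditions. Our encoders satisfy only (IL). The following example shows that the distinction matters. □

**Example 1.** Take binary Hamming distortion with $0<D<1/2$, an integer $r>2/D$, and a block $x_*$ of large length $k$. The FSRE overwrites the start of each block by $0^r1c$, where $c=0$ if the block equals $x_*$ and $c=1$ otherwise. It also sets positions $r+3,2r+3,\dots$ to 1. The distortion is at most $kD$.

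Whenever the FSLE has just read $0^r1$, it outputs the next symbol and adopts it as its mode. Other symbols are copied in mode 1 and dropped in mode 0. This takes $O(r)$ states. From any known initial state, the output reveals $c$, and if $c=1$ it reveals the rest of the block. Hence (IL) holds. On $x_*x_*\cdots x_*$ the compression ratio is $1/k$.

Now fix $R<1-h_2(D)$. At most $2^{kR+o(k)}$ words have normalized LZ length at most $R$, or normalized empirical entropy of a fixed order at most $R$. Their distortion balls cover a vanishing fraction of $\{0,1\}^k$. For most $x_*$, therefore, both lower bounds of [1] (the second with a large fixed order) are at least about $1-h_2(D)$, and both are violated. □

A *block code* with distortion $D$ consists of a codebook $\mathcal C\subseteq\hat{\mathcal X}^k$, integer lengths $L(y)$, $y\in\mathcal C$, obeying Kraft's inequality, and a map $y:\mathcal X^k\to\mathcal C$ with $d(x^k,y(x^k))\le kD$ for all $x^k$. Define

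$$\rho_{\rm B}(x^n;k,D)=\min\frac1n\sum_{i=0}^{n/k-1}L\big(y(x_{ik+1}^{ik+k})\big),$$

where the minimum is over all such codes. Our objective is to compare $\rho(x^n;\mathcal E(q,k,D))$ with $\rho_{\rm B}(x^n;k,D)$, uniformly in $x^n$.

## 3. Achievability

**Theorem 1.** Fix $\beta$. For every large $q$ there are an FSLE with at most $q$ states and numbers

$$\delta_q=(\log\beta+o(1))\Delta_q,\qquad\eta_q=O\big((\log q)^{-3/2}\big)$$

with the following property. For every $k\ge(\log q)^4$, every $\mathcal C\subseteq\hat{\mathcal X}^k$ and every length function $L$ on $\mathcal C$ obeying Kraft's inequality, there is a map $\psi:\mathcal C\to\hat{\mathcal X}^k$ such that:

(a) $\psi(y)$ differs from $y$ in at most $k\delta_q$ positions;

(b) $|f(z,\psi(y))|\le L(y)+k\eta_q$ for every state $z$;

(c) for every $z$, the map $f(z,\cdot)$ is a prefix code for $\psi(\mathcal C)$ with nonempty codewords.

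**Corollary 1.** Fix $d$ and $D>D_{\min}$. Let $q$ be large and $k\ge(\log q)^4$. For every block code with distortion $D$, some encoder in $\mathcal E(q,k,D)$ spends at most $L(y(x^k))+O(k\Delta_q)$ bits on every block $x^k$. Moreover, for every $x^n$,

$$-O\!\left(\frac{\log q+\log k}{k}\right)\le\rho(x^n;\mathcal E(q,k,D))-\rho_{\rm B}(x^n;k,D)\le O(\Delta_q).\tag{1}$$

The left inequality holds for all $q,k\ge2$.

**Discussion.** An encoder need not use all its states, so the right inequality may be applied with $\min\{q,\lfloor2^{k^{1/4}}\rfloor\}$ in place of $q$. The difference in (1) thus tends to zero, uniformly in $x^n$, whenever $q\to\infty$ and $\log q=o(k)$. Throughout this range the relation between $q$ and $k$ has no first-order effect.

By [3, Theorem 2], there is a block code with distortion $D$ and lengths at most $-\log U[\mathcal B(x^k,D)]+O(\log k)$ for all $x^k$. Corollary 1 implements it within $O(\Delta_q)$ bits per symbol, however large $k$ is. The FSLE does not depend on $k$, on the codebook, or on the distortion function.

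We prove Theorem 1 in four steps. We first provide hash families and define the machine. We then schedule its output within one frame, prove that the frame is decodable, and finally assemble frames into blocks.

### 3.1 The machine

Let $b$ be a large integer, and set

$$m=\lfloor\log b\rfloor,\qquad a=\lceil b\log\beta\rceil,\qquad N=\lceil\sqrt{mb}\,\rceil,\qquad M=Nm^2,$$

$$\epsilon=2^{-4m},\qquad\sigma=8m,\qquad\nu=(m+1)a+6\sigma .$$

Note that $2^{-\sigma}=\epsilon^2$ and $M\le b$. Let $\Omega=\{0,1\}^\nu\times\{0,1\}\times\hat{\mathcal X}^b$. Let $J$ be the least power of two with $J\ge\epsilon^{-2}\log(|\Omega|+1)$, so that $\log J=O(m)$. The next lemma is the usual existence statement for condensers and extractors, in the form we need.

**Lemma 1.** For every $j\ge1$ there are maps $\mathsf h^{(j)}_\xi:\Omega\to\{0,1\}^j$, $\xi=1,\dots,J$, such that the following hold for every finite measure $\mu$ on $\Omega$. Deletions may depend on $\xi$, and expectations are over a uniform $\xi$.

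(i) If $\mu$ has at most $\epsilon2^j$ support points, one can delete points of expected total mass at most $2\epsilon\mu(\Omega)$ so that $\mathsf h^{(j)}_\xi$ is one-to-one on the remaining support.

(ii) If $\mu(\Omega)\le P$ and every point has mass at most $P\epsilon^22^{-j}$, one can delete points of expected total mass at most $2\epsilon P$ so that every fiber of $\mathsf h^{(j)}_\xi$ retains mass at most $2^{-j}\mu(\Omega)$.

*Proof.* Draw all values of all the maps independently and uniformly, and omit the superscript.

For (i), fix $S\subseteq\Omega$ of size $i\le\epsilon2^j$, and reveal the $Ji$ values on $S$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $\epsilon$. By Hoeffding's inequality, there are more than $2\epsilon Ji$ repetitions with probability at most $e^{-2\epsilon^2Ji}\le(|\Omega|+1)^{-2i}$. The sum over all nonempty $S$ is at most $\sum_{i\ge1}4^{-i}=1/3$. Outside this event,

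$$\mathbf E\{|S|-|\mathsf h_\xi(S)|\}\le2\epsilon|S|\quad\text{whenever }|S|\le\epsilon2^j.$$

Keep one heaviest point in each fiber. With $S_t=\{\omega:\mu(\omega)>t\}$, the deleted mass is $\int_0^\infty(|S_t|-|\mathsf h_\xi(S_t)|)\,dt$. This gives (i).

For (ii), let $K=2^j/\epsilon^2$, and consider the convex, positively homogeneous functional

$$\Phi(\mu)=\mathbf E\sum_c\big[\mu(\mathsf h_\xi^{-1}(c))-2^{-j}\mu(\Omega)\big]_+ .$$

For $|S|\le K$, the number $J\Phi(1_S)$ is the maximum, over sets $T_1,\dots,T_J\subseteq\{0,1\}^j$, of

$$\sum_\xi\sum_{\omega\in S}\big(1\{\mathsf h_\xi(\omega)\in T_\xi\}-2^{-j}|T_\xi|\big).$$

Each such sum exceeds $\epsilon JK$ with probability at most $e^{-2\epsilon^2JK}$. There are at most $(|\Omega|+1)^K2^{J2^j}\le2^{2\epsilon^2JK}$ choices of $S$ and $(T_\xi)$. Hence, except with probability $(2/e)^{2J2^j}<1/2$, we have $\Phi(1_S)\le\epsilon K$ for all such $S$.

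The measure $K\mu/P$ is a convex combination of these indicators, so $\Phi(\mu)\le\epsilon P$. Delete points from each overfull fiber until it complies. This overshoots by at most one point per fiber, which adds at most $\epsilon^2P$ in total. The two failure probabilities sum to less than 1, so a suitable family exists. □

We call $b$ consecutive symbols a *chunk*, $m$ chunks a *segment*, and $m$ segments a *window*. The *syndrome* of a window is the bitwise modulo-2 sum of the $m$-bit expansions of those positions $i\in\{1,\dots,2^m-1\}$ that hold a nonzero symbol. Any desired syndrome is obtained by changing at most one symbol.

A *frame* is a header of $\tau=O(m)$ symbols followed by a payload of $N$ windows, whose chunks are $w_1,\dots,w_M$. Its length is $T=\tau+Mb$. Control symbols are read as bits, with any nonzero symbol counting as 1. The header consists of a 1, a mode bit, a word $w_0\in\{0,1\}^m$, and two integers $j\le\nu$ and $j'\le M$.

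The *instruction* for the first window is $w_0$. For each later window it is the syndrome of the preceding window. The $m$ bits of the instruction specify which of the window's $m$ segments are *active*. Let $e_t=1$ if chunk $t$ lies in an active segment, and $e_t=0$ otherwise.

The machine holds a seed $(\xi_1,\dots,\xi_{M+1})\in\{1,\dots,J\}^{M+1}$. It copies the header to its output and then proceeds according to the mode bit.

- In *raw mode* it outputs each chunk using $a$ bits.
- In *hashing mode* it sets $e_0=0$ and initializes a $\nu$-bit register $r_0$ to $w_0$ padded with zeros. After chunk $t$ it computes
$$\omega_t=(r_{t-1},e_{t-1},w_t),\qquad r_t=\mathsf h^{(\nu)}_{\xi_t}(\omega_t),$$
and it outputs $\mathsf h^{(a)}_{\xi_t}(\omega_t)$ if $e_t=1$. At the end of the frame it outputs $\mathsf h^{(j)}_{\xi_{M+1}}(r_M,e_M,0^b)$, or nothing if $j\notin\{1,\dots,\nu\}$.

The machine also has an idle state, in which it ignores zeros. On reading a nonzero symbol there, it reads and stores a seed. It then copies an *index* to its output; each bit of the index is preceded by a 1, and a 0 ends it. After that it processes frames until it finds a 0 where a header should begin, and becomes idle again. From any state, the input $0^{2T}$ leads to the idle state and produces $O(T)$ output bits.

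The register takes $\nu$ bits, the current chunk $a$ bits, and the seed $O(Mm)=o(b)$ bits. The header, instruction, running syndrome, flags and counters take $O(m)$ bits. The total is at most $(m+3)a$. We choose the largest $b$ with $(m+3)a\le\log q$. Then

$$mb\log\beta=(1+o(1))\log q,\qquad m=(1+o(1))\log\log q,\qquad T^2\le(\log q)^4.\tag{2}$$

### 3.2 The output schedule

Let $W=(W_0,\dots,W_M)$ consist of a random first instruction and a random payload. We call the values of $W_0^t$ *paths*, and write $p(\cdot)$ for their probabilities. Put

$$I_t=-\log p(W_0^t),\qquad n_t=a(e_1+\dots+e_t).$$

Thus $I_t-n_t$ is the information read but not yet output. A path is *regular at time $t$* if

$$I_t\le n_t+ma+5\sigma,\qquad\text{and}\qquad I_t\ge n_t+\sigma\ \text{ if }e_t=1.\tag{3}$$

This depends only on $W_0^t$. Some care is needed in achieving (3), because embedding the instructions changes the probabilities on which they are based.

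**Lemma 2.** Let $Y$ be a random payload with any distribution. There is a function $W$ of $Y$, whose payload differs from $Y$ in at most one symbol per window, that is regular at all times $1,\dots,M$ with probability $1-O(M^2\epsilon)$.

*Proof.* We choose the instructions for windows $i=1,\dots,N$ in order. At stage $i$, windows $1,\dots,i-2$ have already been modified. For a chunk $t$ in window $i$, the first $t$ chunks as they stand at this stage form a function of $Y$. Let $\tilde I_t$ be the negative logarithm of the probability of its value.

Go through the segments of window $i$ in order. Declare the segment ending at chunk $t$ active if and only if

$$\tilde I_t\ge n_{t-m}+ma+3\sigma .$$

If $i=1$, the resulting instruction is $W_0$. Otherwise, embed it as the syndrome of window $i-1$.

We use the following fact. If each value of a random variable $V$ is compatible with at most $K$ values of $V'$, then

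$$\Pr\{p(V')<\zeta p(V)\}\le K\zeta ,\tag{4}$$

because each pair $(v,v')$ in this event has probability less than $\zeta p(v)$.

The string defining $\tilde I_t$ differs from $W_0^t$ by the omission of $W_0$ and by at most one change in each of two windows. So each value of either is compatible with at most $2^m(2^m\beta)^2\le1/\epsilon$ values of the other. Also, $W_0$ has $2^m$ values, and $W_0^t$ has at most $2^{a(t'-t)}$ extensions to time $t'$. By (4) and the union bound, with probability $1-O(M^2\epsilon)$ we have, for all relevant $t$ and $t'\ge t$,

$$I_0\le\sigma,\qquad|I_t-\tilde I_t|\le\sigma,\qquad I_{t'}\le I_t+a(t'-t)+\sigma .$$

Assume these inequalities, and let $t'$ be the last chunk of the segment containing $t$. If the segment is inactive, then $I_t\le I_{t'}\le n_t+ma+4\sigma$. The same bound on $I_t$ holds for $t=0$.

If the segment is active, let $t_0<t$ be the last inactive chunk, or 0 if there is none. Then

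$$I_t\le I_{t_0}+a(t-t_0)+\sigma\le n_t+ma+5\sigma .$$

Furthermore $I_{t'}\ge n_{t'}+2\sigma$, so that $I_t\ge I_{t'}-a(t'-t)-\sigma\ge n_t+\sigma$. □

### 3.3 Decodability of a frame

**Lemma 3.** Let $W$ be as in Lemma 2. For every seed, the remaining header fields can be assigned as functions of $W$ so that the output of the frame is a prefix code for $W$. Its expected length, over $W$ and a uniform seed, is at most $H(W)+O(m)$.

*Proof.* Let $o_t$ be the string of $n_t$ bits produced by the first $t$ chunks in hashing mode. We construct sets $\mathcal G_t$ of *surviving* paths. The set $\mathcal G_0$ consists of all values of $W_0$. The set $\mathcal G_t$ depends only on $\xi_1,\dots,\xi_t$, and its members extend members of $\mathcal G_{t-1}$. For a nonempty string $o$, put

$$\phi_t(o)=\sum_{i=1}^tp\{v\in\mathcal G_i:\ e_i=1,\ o_i=o\},$$

and put $\phi_t(o)=1$ for the empty string. We maintain two properties, both clear for $t=0$:

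(A) The triple $(o_t,r_t,e_t)$ is one-to-one on $\mathcal G_t$.

(B) $\phi_t(o)\le2^{-|o|}$ for all $o$.

At step $t$, consider the one-chunk extensions of members of $\mathcal G_{t-1}$ that are regular at time $t$. Sort them into classes according to the value $(o,e)$ of $(o_{t-1},e_t)$. By (A), $\omega_t$ is one-to-one on each class. A class may thus be viewed as a measure $\mu$ on $\Omega$, and this measure does not depend on $\xi_t$. If $o$ is nonempty, every member of the class extends a path counted in $\phi_{t-1}(o)$. In all cases, therefore, $\mu(\Omega)\le2^{-|o|}$.

By the first part of (3), each member has probability at least $2^{-|o|-\nu+\sigma}$. So the class has at most $2^{\nu-\sigma}\le\epsilon2^\nu$ members, and Lemma 1(i) applies with $j=\nu$. If $e=1$, the second part of (3) bounds the probability of each member by $2^{-|o|}\epsilon^22^{-a}$. Then Lemma 1(ii) also applies, with $j=a$ and $P=2^{-|o|}$. Make all these deletions, and let $\mathcal G_t$ be what remains.

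Property (A) persists, since $(o_t,e_t)$ identifies the class and $r_t$ identifies the member.

For (B), consider the classes $(o,1)$ at all steps $i\le t$. No member of one extends a member of another, because the output of such a member is already longer than $o$. They therefore represent disjoint events, of total probability at most $\phi_{t-1}(o)$. For each $c\in\{0,1\}^a$, at most a fraction $2^{-a}$ of the mass of each class survives with output $oc$. Hence $\phi_t(oc)\le2^{-a}\phi_{t-1}(o)\le2^{-|oc|}$.

The string $o$ has at most $M$ possible lengths. So the expected mass deleted in one step is at most $2\epsilon+2\epsilon\sum_o2^{-|o|}\le2\epsilon(M+1)$.

For a path in $\mathcal G_M$, (3) and the monotonicity of $I_t$ give $0\le I_M-n_M\le ma+5\sigma$. Assign to it

$$j=\lceil I_M-n_M\rceil+\sigma\le\nu,\qquad j'=n_M/a .$$

The survivors with given $o_M=o$ and given $j$ have total probability at most $2^{-|o|}$. Each has probability at least $2^{-|o|-j+\sigma}$, so they number at most $\epsilon2^j$. By (A), they have distinct pairs $(r_M,e_M)$. A last application of Lemma 1(i), which deletes expected mass at most $2\epsilon$ in total, makes their final $j$ output bits distinct.

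Use hashing mode for the paths that remain, and raw mode with $j=j'=0$ for all others. The header determines the length of the output, and distinct paths with equal headers have distinct outputs. So we have a prefix code. The output length in hashing mode is at most $\tau+I_M+\sigma+1$. Raw mode has probability $O(M^2\epsilon)$, averaged over the seed, and its payload adds $O(M^3a\epsilon)=O(1)$ to the expected length. □

### 3.4 From frames to blocks

*Proof of Theorem 1.* Each word $\psi(y)$ consists of $0^{2T}1$, a seed, an index of $\lceil4\log k\rceil$ bits, as many frames as fit, and zeros in the remaining positions. Its payloads are the corresponding parts of $y$, modified as in Lemma 2. Since $k\ge T^2$, the fraction of altered symbols is at most

$$\frac{N+\tau}{T}+O\!\left(\frac1T\right)=\frac{1+o(1)}{m^2b}=(\log\beta+o(1))\Delta_q$$

by (2). This proves (a).

First let $Y$ be uniform on a nonempty set $S\subseteq\mathcal C$. Treat the frames in order. For the $i$-th frame, apply Lemmas 2 and 3 to the conditional distribution of its payload given the paths $W^{(1)},\dots,W^{(i-1)}$ of the earlier frames. The paths are functions of $Y$ and do not depend on the seed. Therefore

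$$\sum_iH\big(W^{(i)}\mid W^{(1)},\dots,W^{(i-1)}\big)\le\log|S| .$$

So for some seed, the expected output length of all the frames is at most a number $\bar L=\log|S|+O(km/T)$. By Markov's inequality, a fraction at least $1/(\bar L+1)$ of $S$ has output length at most $\bar L+1$. Define $\psi$ on these words by the present construction, with a fresh index. Remove them from $S$ and repeat. Since $\bar L=O(k)$, the set is exhausted after $O(k^2)$ rounds.

Apply this procedure to each of the $O(k)$ sets

$$S_i=\{y\in\mathcal C:\ \min(L(y),\lceil k\log\beta\rceil)=i\},$$

which satisfy $|S_i|\le2^i$. It uses $O(k^3)$ indices, which fit in the index field. The leading zeros and the index produce $O(T+\log k)=O(k/T)$ further bits. Hence (b) holds with $\eta_q=O(m/T)=O((mb)^{-3/2})$.

For (c), the output caused by $0^{2T}$ depends only on $z$. The index comes next, and it identifies the set $S$ and the seed. Each frame is then decoded by a prefix code that is determined by the earlier frames. □

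*Proof of Corollary 1.* Let $l=\lceil kd_{\max}\delta_q/(D-D_{\min})\rceil$. On a cyclic interval of $l$ positions, replace $y(x^k)$ by letters of minimum distortion. Averaged over the $k$ intervals, the resulting distortion is at most

$$(k-l)D+lD_{\min}\le kD-kd_{\max}\delta_q ,$$

so some interval meets this bound. Describing the interval and its contents takes $\lceil\log k\rceil+\lceil l\log\beta\rceil=O(k\Delta_q)$ bits.

Apply Theorem 1 to the block code so obtained. Let the FSRE store each source block and release the image of its codeword under $\psi$. By (a), the distortion is at most $kD$. From any state, the FSRE outputs a concatenation of words of $\psi(\mathcal C)$. By (c), these are recovered one at a time from the initial FSLE state and the output, so (IL) holds. Part (b) now gives the first claim and the right side of (1).

For the left side, take an optimal encoder for $x^n$. Its compression ratio is at most $\lceil\log\beta\rceil$. By (IL), each reproduction block that occurs is determined by two states and an output string $o$. These have a prefix-free description of $|o|+2\log q+O(\log(|o|+2))$ bits. Map each source block occurring in $x^n$ to the cheapest reproduction used for it, and encode all other blocks arbitrarily after a flag bit. Concavity of the logarithm completes the proof. □

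## 4. Lower Bounds

In this section $\mathcal X=\hat{\mathcal X}=\mathbb Z_\beta$, and $d$ is the Hamming distance. Our first bound shows that the constant in $\delta_q$ cannot be reduced, even by an FSLE designed for the given sequence.

**Theorem 2.** For every $0\le\kappa<\log\beta$ there is $c_\kappa>0$ such that, for all large $q$ and all $k$ sufficiently large in terms of $q$, some sequence $x^n$ satisfies

$$\rho\big(x^n;\mathcal E(q,k,\kappa\Delta_q)\big)\ge\rho_{\rm B}(x^n;k,0)+c_\kappa .$$

Our second bound concerns a fixed distortion level. Define the worst-case redundancy

$$\mathcal R_q(D)=\limsup_{k\to\infty}\ \sup_{n,\,x^n}\big[\rho(x^n;\mathcal E(q,k,D))-\rho_{\rm B}(x^n;k,D)\big].$$

**Theorem 3.** Let $\beta=2$ and $0<D<1/2$. As $q\to\infty$,

$$(c(D)-o(1))\,\Delta_q\le\mathcal R_q(D)\le\Big(\log\frac{1-D}{D}+o(1)\Big)\Delta_q ,$$

where, with $R=1-h_2(\mu)$,

$$c(D)=\sup_{D<p<1/2,\ 0<\mu<1/2}R\Big(1-\frac Dp\Big)\Big(\log\frac{1-p}{p}-\frac{2R}{\mu}\Big).$$

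**Discussion.** For $\kappa>\log\beta$, Theorem 1 gives $\rho(x^n;\mathcal E(q,k,\kappa\Delta_q))\le\rho_{\rm B}(x^n;k,0)+\eta_q$ for every sequence, once $q$ and $k$ are large. Together with Theorem 2, this is a sharp threshold at $\kappa=\log\beta$.

Taking $\mu$ close to $1/2$ shows that $c(D)>0$. Taking $p=D\log(1/D)$ and a small fixed $\mu$ shows that the ratio of the two constants in Theorem 3 tends to 1 as $D\to0$.

Both proofs use blocks in which some segments carry information and the others carry none. A mask hides the pattern from the FSLE. We show that an efficient encoder must nevertheless reveal the pattern through the timing of its output. It can have learned the pattern only from the altered symbols.

### 4.1 The timing argument

The construction parameters of Section 3 are no longer in use. Terms $o(\cdot)$ refer to $k\to\infty$ followed by $q\to\infty$. We use the fact that a nonnegative integer variable with mean $t$ has entropy at most $\log(e(1+t))$.

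Fix $\alpha\in(0,1)$ and $C\ge1$. Choose an integer $\Lambda$ with $1+\log(\Lambda+1)\le\alpha\Lambda$, and put $\gamma=\alpha^2/(8C\Lambda)$. Let $\mathcal K\subseteq\mathbb Z_\beta^\ell$ be a code such that

$$B:=\log|\mathcal K|\ge(1+\alpha)\log q,\qquad\ell\le C\log q .$$

Let $k_1\le k$ be a multiple of $\Lambda\ell$. Cut the first $k_1$ positions of a block into segments of length $\ell$, and form *groups* of $\Lambda$ consecutive segments. The last $k_2=k-k_1$ positions form the *tail*.

For each segment $i$, draw independently a fair bit $\theta_i$, a uniform mask $K_i\in\mathbb Z_\beta^\ell$, and a uniform codeword $G_i\in\mathcal K$. Let $Y$ equal $K_i+\theta_iG_i$ on segment $i$ and zero on the tail. Let $V$ be independent of all these variables and uniform on some set of words supported on the tail. The source block is $X=Y+V$. Write $\Theta=(\theta_i,K_i)_i$. Then

$$H(Y\mid\Theta)=\bar I:=\frac{Bk_1}{2\ell}.$$

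For each value of $\Theta$, form an individual sequence $x^n(\Theta)$ by listing the blocks $X$ for all values of $(G,V)$, each equally often. Fix an optimal encoder for this sequence in the class under study. For a uniformly chosen block of the list, let $\hat X$ be the reproduction, $O$ the output, and $Z,Z'$ the initial and final FSLE states. Thus $\mathbf E|O|/k$ is the optimal compression ratio averaged over $\Theta$.

Finally, put $A=\hat X-Y$. Let $A'$ consist of its first $k_1$ symbols, and let $k\delta$ be the expected Hamming weight of $A'$.

**Lemma 4.** If $\mathbf E|O|\le\bar I+k\gamma$ and $H(A)\le k\gamma$, then

$$\delta\ge\Big[\Big(\frac{k_1}{k}-2\alpha\Big)\frac{\log q}{\ell}-o(1)\Big]\Delta_q .$$

*Proof.* Let $\Pi'$ list the output lengths of the segments, and let $\Pi$ also include that of the tail. Since $\mathbf E|O|=O(k)$, we have $H(\Pi)=O(k(\log\ell)/\ell)$. This is $o(k)$, because $\ell\ge B/\log\beta\to\infty$. With $\Gamma=(\Theta,\Pi,A,Z,Z')$, it follows that

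$$H(Y\mid\Gamma)\ge\bar I-k(\gamma+o(1)).\tag{5}$$

Given $\Gamma$, the output $O$ determines $\hat X$ by (IL), and hence determines $Y$.

The *excess* of an interval of segments is the number of bits output on it, minus $B\sum\theta_i$ summed over the interval. Let $N_+$ be the number of groups containing an interval of excess at least $B$. Let $N_-$ be the number containing an interval of excess at most $-B$. For each of the two kinds, select one interval in each such group by a fixed rule. The selection is a function of $\Gamma$.

Consider the intervals of the first kind. Given $\Gamma$, the output on such an interval can be computed from the entry state and from the codewords $G_i$ of its segments with $\theta_i=1$. Specify these data, and specify the remaining output bits directly. This leaves at most $2^{|O|-N_+(B-\log q)}$ possibilities for $Y$. By (5),

$$(B-\log q)\,\mathbf EN_+\le k(2\gamma+o(1)).$$

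For the intervals of the second kind, specify their output bits and exit states, together with the $G_i$ of all other segments with $\theta_i=1$. The output outside the intervals can then be computed by running the FSLE. This leaves at most $2^{B\sum_i\theta_i-N_-(B-\log q)}$ possibilities for $Y$. By (5),

$$(B-\log q)\,\mathbf EN_-\le k(\gamma+o(1)).$$

Since $B-\log q\ge\alpha\ell/C$, for large $q$ and $k$ we obtain

$$\Lambda\,\mathbf E(N_++N_-)\le\frac{4\gamma C\Lambda k}{\alpha\ell}=\frac{\alpha k}{2\ell}.\tag{6}$$

Now take a group of neither kind. Let $\Sigma_i$, $0\le i\le\Lambda$, be the excess of its first $i$ segments, and let $i_*$ minimize $\Sigma_i$. Each difference $\Sigma_i-\Sigma_{i_*}$ lies in $[0,B)$, and $(\Pi',i_*)$ determines it modulo $B$. So $(\Pi',i_*)$ determines these differences exactly, and with them all the bits $\theta_i$ of the group.

Given $\Pi'$, we can therefore describe $\theta=(\theta_i)$ by one flag per group, followed either by $i_*$ or by the group's $\Lambda$ bits. By (6) and the choice of $\Lambda$,

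$$I(\theta;\Pi')\ge\frac{k_1}{\ell}-\frac{\alpha k_1}{\ell}-\frac{\alpha k}{2\ell}.\tag{7}$$

On the other hand, let $F$ record the next-state function of the FSLE and the output lengths of its $q\beta$ transitions, with zero entered for transitions not used in the chosen block. Each recorded length is at most $|O|$. Hence $H(F)=O(\log k)$ for fixed $q$. The list $\Pi'$ is a function of $(Y,A',Z,F)$, and the masks make $Y$ independent of $\theta$. So

$$I(\theta;\Pi')\le I(\theta;A',Z,F\mid Y)\le H(A')+\log q+H(F).$$

Combining this with (7), for large $k$ we get

$$h_2(\delta)+\delta\log\beta\ge\frac{H(A')}{k}\ge\frac{k_1/k-2\alpha}{\ell}.$$

At $\delta=t\Delta_q$, the left side equals $(t+o(1))/\log q$, uniformly for bounded $t$. Since $(\log q)/\ell\le\log\beta$ is bounded, the lemma follows. □

### 4.2 Proofs of the two bounds

Suppose that $V$ always has weight at most $kD$. Then $Y$ is an admissible reproduction of $X$. A block code designed for $\Theta$ can send a flag bit followed by the $G_i$ with $\theta_i=1$, and so

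$$\mathbf E\,\rho_{\rm B}(x^n(\Theta);k,D)\le(\bar I+2)/k .\tag{8}$$

It therefore suffices to bound $\mathbf E|O|-\bar I$ from below, and then to choose a value of $\Theta$ whose gap is at least the average.

*Proof of Theorem 2.* Choose $\alpha$ so that $(1-2\alpha)\log\beta/(1+\alpha)>\kappa$. Take

$$\ell=\lceil(1+\alpha)\log q/\log\beta\rceil,\qquad\mathcal K=\mathbb Z_\beta^\ell,\qquad C=3,\qquad V=0,$$

and let $k_1$ be as large as possible. The weight of $A$ is at most $k\kappa\Delta_q$. Hence $H(A)=o(k)$ and $\delta\le\kappa\Delta_q$, so the conclusion of Lemma 4 fails. It follows that $\mathbf E|O|>\bar I+k\gamma$. By (8) with $D=0$, the theorem holds with $c_\kappa=\gamma/2$. □

*Proof of Theorem 3.* For the upper bound, put $D'=D-\delta_q$. By the type covering lemma [13, Chap. 9], the binary words of weight $kt$, $t\le1/2$, are covered by $2^{k[h_2(t)-h_2(D')]_++o(k)}$ balls of radius $kD'$, uniformly in $t$ as $k\to\infty$. So a ball of radius $kD$ is covered by $2^{k(h_2(D)-h_2(D'))+o(k)}$ such balls. Refine the optimal block code by appending the index of a smaller ball that contains the source block, and apply Theorem 1 as in Corollary 1. This gives

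$$\mathcal R_q(D)\le h_2(D)-h_2(D-\delta_q)+\eta_q=\Big(\log\frac{1-D}D+o(1)\Big)\Delta_q .$$

For the lower bound, fix $p$ and $\mu$ such that $\lambda:=\log\frac{1-p}p>2R/\mu$. Take $\ell=\lceil(1+\alpha)(\log q)/R\rceil$ and $C=3/R$. By the Gilbert–Varshamov bound, there is a code $\mathcal K$ of size $\lceil2^{R\ell}\rceil$ and minimum distance greater than $\mu\ell$. Let $k_1$ be the largest multiple of $\Lambda\ell$ not exceeding $(1-D/p)k$. Let $V$ be uniform over the tail words of weight $\lfloor kD\rfloor$, so that its density on the tail tends to $p$.

Write $\mathbf E|O|=\bar I+kr$. We may assume that $r\le\lambda\Delta_q$, since otherwise the bound sought for this pair $(p,\mu)$ already holds. Let $A''$ be the tail of $A$, which is also the tail of $\hat X$. By (IL) and the independence of $V$ and $(Y,\Theta)$,

$$\mathbf E|O|+2\log q+O(\log k)\ge H(\hat X\mid\Theta)\ge\bar I-H(Y\mid\hat X,\Theta)+I(V;A'').\tag{9}$$

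We bound the last two terms in turn.

Given $\Theta$, nearest-neighbor decoding recovers segment $i$ of $Y$ from $\hat X$ unless $A$ has weight at least $\mu\ell/2$ there. The error probabilities $P_i$ therefore satisfy $\sum_iP_i\le2k\delta/(\mu\ell)$. We use Fano's inequality together with $h_2(t)\le t\sqrt\ell+\log(1+2^{-\sqrt\ell})$ to get

$$H(Y\mid\hat X,\Theta)\le\sum_i\big[h_2(P_i)+P_iB\big]\le k\Big[\Big(\frac{2R}\mu+o(1)\Big)\delta+o(\Delta_q)\Big].\tag{10}$$

Next, let $(\bar V,\bar A)$ be the pair of symbols of $(V,A)$ at a uniformly chosen tail position. Put

$$\pi=\Pr\{\bar A=1\},\qquad p_i=\Pr\{\bar V\ne\bar A\mid\bar A=i\},\qquad Q=(1-\pi)(p_0-p)^2+\pi(p_1-p)^2 .$$

For fixed $q$, we have $H(V)\ge k_2h_2(p)-O(\log k)$. Also

$$H(V\mid A'')\le k_2\big[(1-\pi)h_2(p_0)+\pi h_2(p_1)\big].$$

The distortion constraint gives $k_2[(1-\pi)p_0+\pi p_1]\le kD-k\delta\le k_2p-k\delta$. Since $h_2(t)\le h_2(p)+\lambda(t-p)-2(t-p)^2$, these facts yield

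$$I(V;A'')\ge\lambda k\delta+2k_2Q-O(\log k).\tag{11}$$

Substituting (10) and (11) into (9),

$$r\ge\Big(\lambda-\frac{2R}\mu-o(1)\Big)\delta+\frac{2D}{p}\,Q-o(\Delta_q).\tag{12}$$

As $r\le\lambda\Delta_q$, both $\delta$ and $Q$ tend to zero. The density of $V$ on the tail is $(1-\pi)p_0+\pi(1-p_1)=p+o(1)$. By the Cauchy–Schwarz inequality,

$$\pi(1-2p)=\pi(p_1-p)-(1-\pi)(p_0-p)+o(1)\le\sqrt Q+o(1).$$

So $\pi$ tends to zero as well. The expected weight of $A$ is thus $o(k)$, and hence $H(A)=o(k)$. Both hypotheses of Lemma 4 now hold, and it gives

$$\delta\ge\Big[\frac{R\,(1-D/p-2\alpha)}{1+\alpha}-o(1)\Big]\Delta_q .$$

Insert this into (12) and use (8). Letting $\alpha\to0$ and taking the supremum over $p$ and $\mu$ completes the proof. □

## 5. Conclusion

We studied the cascade of [1] under its stated requirement that the second stage be lossless on the output of the first, with the first stage and the decoder unrestricted. Our findings are as follows.

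1. One $q$-state machine imitates all block codes of length at least $(\log q)^4$, at the price of altering a fraction $(\log\beta+o(1))\Delta_q$ of the symbols and adding $O((\log q)^{-3/2})$ to the rate. The constant $\log\beta$ is optimal.
2. For $D>D_{\min}$, $q\to\infty$ and $\log q=o(k)$, the optimal compression ratio of every individual sequence is that of its best block code, up to a vanishing term. Approaching the LZ random coding rate does not require $q$ to grow with $k$.
3. For binary Hamming distortion and long blocks, the worst-case redundancy is $\Theta(\Delta_q)$ at every $0<D<1/2$. The upper and lower constants agree asymptotically as $D\to0$.
4. The lower bounds of [1] require the stronger losslessness condition of [2]. The dependence on $q$ that they express comes from making the FSLE invertible on strings that the FSRE never outputs.

We have not determined the exact constant in Theorem 3 for a fixed $D$. Our construction also makes no attempt to limit the complexity of the FSRE or of the decoder.
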